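\documentclass[aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\1}{\mathds{1}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ux}{\mathrm{U}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ld}{\lambda}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Sharp query bounds for certification of unitary quantum processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how reliably $n$ uses of an unknown unitary $U$ on $\Cb^d$ can tell whether it equals a unitary $V$ or is $\eps$-far from it. Earlier work gave a tester with $O(d^2/\eps)$ uses, and found the order of the cost of the analogous problem for Hamiltonians. For known $V$ we determine the optimal error probability itself, within a factor of four, for every $d$, $\eps$ and $n$. It lies between $e^{-2\gamma n}$ and $1/\cosh^2(\gamma n)$, where $\cosh\frac{(d-2)\gamma}{2}=\sqrt{1-\eps^2}\cosh\frac{d\gamma}{2}$. We also give parallel testers that use no ancilla and allow $V$ to be unknown. They reach error $\delta$ with the optimal $O(\min\{\sqrt d/\eps,\eps^{-2}\}\log(1/\delta))$ uses of $U$, and with the optimal leading constant as $\delta\to0$. At fixed small $\delta$ and in high dimension, sequential queries can be strictly better than parallel ones.
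\end{abstract}

\maketitle

\section{Introduction}

A quantum gate has to be checked against its design before it can be trusted. Reconstructing a $d$-dimensional unitary to diamond distance $\eps$ takes $\Theta(d^2/\eps)$ uses of the gate \cite{HKOT}. {\em Certification} asks only whether the gate is correct or far from correct, and should cost less. Problems of this kind are reviewed in \cite{MdW}.

Here a tester is a quantum algorithm that queries an unknown $U\in\Ux(d)$, but not its inverse, and compares it with a unitary $V$. Either $V$ is known or it is a second black box. The distance is the square root of the entanglement infidelity, written out in \eqref{eq:dist}. We impose two requirements:

(1) (Perfect completeness) The tester always accepts when $\dist(U,V)=0$;

(2) (Soundness error $\delta$) It accepts with probability at most $\delta$ when $\dist(U,V)\ge\eps$.

Let $\delta_n(d,\eps)$ be the infimum of $\delta$ over testers that know $V$ and make at most $n$ queries. Ancillas and adaptivity are unrestricted in this definition.

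Comparing Choi states solves the problem with $O(\eps^{-2})$ queries \cite{MdW}. Xie \cite{Xie} gave a parallel tester with $O(d^2/\eps)$ queries for known or unknown $V$, which needs no ancilla when $\eps$ is small, and asked for a lower bound. In diamond distance, certification against a known target takes $\Theta(\sqrt d/\eps)$ queries if the inverse is available \cite{JO}, and $O(d\log(1/\delta)/\eps)$ queries suffice without it \cite{CWZ}. Tang and Wright \cite{TW} showed that forward queries alone give no quadratic speedup for trace estimation in high dimension. The closest recent results concern certification against a known Hamiltonian in normalized Frobenius norm, without time reversal. Allen, Caro, Chen, Gur and Lowe \cite{ACCGL} showed that it takes evolution time $\Theta(\min\{\sqrt d/\eps,\eps^{-2}\})$, and the lower bound was also obtained by Escudero Guti\'errez, Lee and Zur \cite{ELZ}. Exact optimal probabilities are known for a different task, in which two Haar random unitaries are either identical or independent \cite{HSM}.

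An unspecified constant in a query bound becomes an unspecified power of the error probability. We remove this freedom. For $d\ge2$ and $0<\eps<1$, let $\gamma$ be the positive solution of
\begin{equation}\label{eq:gamma}
\cosh\frac{(d-2)\gamma}{2}=\sqrt{1-\eps^2}\,\cosh\frac{d\gamma}{2}\,.
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that for every $n$
\[
e^{-2\gamma n}\le\delta_n(d,\eps)\le\frac1{\cosh^2(\gamma n)}<4e^{-2\gamma n}\,.
\]
No limit is taken, and the factor $4$ does not depend on the dimension. The rate satisfies $\gamma\sim\eps/\sqrt{d-1}$ as $d\eps^2\to0$ and $2\gamma\sim-\ln(1-\eps^2)$ as $d\eps^2\to\infty$. Thus $1/\gamma$ has the order found in \cite{ACCGL,ELZ}, while \eqref{eq:gamma} gives the constants and the whole crossover between the two regimes.

The tester behind this bound is sequential and uses ancillas. We then return to the model of \cite{Xie}, with parallel queries, no ancilla and possibly unknown $V$. There we replace $d^2/\eps$ by the optimal $\min\{\sqrt d/\eps,\eps^{-2}\}$ (Theorem~\ref{thm:order}), and attain the rate $2\gamma$ with a prefactor that depends on $d$ (Theorem~\ref{thm:parallel}). Theorem~\ref{thm:gap} shows that no parallel tester has this rate with a dimension-free prefactor.

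\section{Testing equality with a known unitary}

As in \cite{MdW,Xie}, we use the distance
\begin{equation}\label{eq:dist}
\dist(U,V)=\sqrt{1-\Big|\frac1d\tr(V^\dagger U)\Big|^2}\,.
\end{equation}
Throughout, $W:=V^\dagger U$, $c:=\sqrt{1-\eps^2}$ and $a:=1/c$. When $V$ is known, a query to $U$ is equivalent to a query to $W$. With $\adj W$ the adjugate matrix, put
\[
x:=\frac1d\tr W,\qquad y:=\frac1d\tr\adj W,\qquad z:=\det W\,.
\]
These are homogeneous polynomials in $W$ of degrees $1$, $d-1$ and $d$. For unitary $W$ we have $|z|=1$ and $y=z\bar x$. We call a unitary $W$ {\em far} if $|x|\le c$, that is, if $\dist(U,V)\ge\eps$.

The Appendix shows that $\gamma$ is well defined and that, with $\ell:=-\ln(1-\eps^2)\ge\eps^2$,
\begin{equation}\label{eq:rate}
\max\Big\{\frac\ell2,\sqrt{\frac{\ell}{d-1}}\Big\}\le\gamma\le\frac{d\ell}{2(d-1)}+\sqrt{\frac{\ell}{d-1}}\,.
\end{equation}

We begin with the lower bound. It uses the polynomial dependence of amplitudes on the oracle, as in \cite{SY}, and diagonal hard instances, as in \cite{TW,ELZ}. In place of independent eigenvalues we take the boundary of one analytic disc.

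\begin{thm}\label{thm:lower}
Suppose a tester makes at most $n$ queries to $U$ or controlled-$U$, accepts with probability at least $p$ when $\dist(U,V)=0$, and has soundness error $\delta$. Then $\delta\ge p\,e^{-2\gamma n}$. This holds for known $V$, and hence for unknown $V$ with any number of uses of $V$.
\end{thm}
\begin{proof}
After deferring all measurements, the acceptance probability is $\|\sum_{k=0}^nF_k(W)\|^2$, where $F_k$ is a vector-valued homogeneous polynomial of degree $k$ in the entries of $W$. Let $F=F_0\oplus\dots\oplus F_n$. Then $\|F(W)\|^2$ is the acceptance probability at $e^{i\theta}W$ averaged over $\theta$. So $\|F(\1)\|^2\ge p$, and $\|F(W)\|^2\le\delta$ for far $W$.

Let $r=e^{-\gamma}$ and $\omega=e^{2\pi i/d}$, and define
\[
W(\zeta)=\diag\Big(\frac{r-\omega^j\zeta}{1-r\omega^j\zeta}\Big)_{j=1}^d\,.
\]
This matrix is holomorphic for $|\zeta|<1/r$, is unitary for $|\zeta|=1$, and equals $r\1$ at $\zeta=0$. Only powers of $\zeta^d$ survive in its trace, and summing them gives
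\[
x=\frac{r-r^{d-1}\zeta^d}{1-r^d\zeta^d}\,,\qquad
1-|x|^2=\frac{(1-r^2)(1-r^{2d-2})}{|1-r^d\zeta^d|^2}\quad\text{for }|\zeta|=1\,.
\]
On the circle, $|x|$ is therefore largest at $\zeta^d=-1$. There it equals $(r+r^{d-1})/(1+r^d)$, which is $c$ by \eqref{eq:gamma}. Hence $W(\zeta)$ is far on the whole circle. Since $F(r\1)$ is the average of $F(W(\zeta))$ over the circle,
\[
\delta\ge\|F(r\1)\|^2=\sum_{k=0}^nr^{2k}\|F_k(\1)\|^2\ge r^{2n}p\,.\qedhere
\]
\end{proof}

To describe the matching tester, call a function $P$ on $\Ux(d)$ an {\em $n$-query amplitude} if $P(\1)=1$ and
\[
P(W)=C_n(W\otimes\1)C_{n-1}\cdots C_1(W\otimes\1)C_0\,.
\]
Here the $C_i$ are fixed contractions between finite-dimensional spaces, $C_0$ is a column and $C_n$ is a row. One can perform each $C_i$ as a Kraus operator of a two-outcome measurement and reject on the other outcome. This gives a tester with $n$ queries and acceptance probability $|P(W)|^2$. It has perfect completeness because $P(e^{i\theta}\1)=e^{in\theta}$.

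The product of an $m$-query and an $n$-query amplitude is an $(m+n)$-query amplitude, by composition. A convex combination $\sum_ip_iP_i$ of $n$-query amplitudes is an $n$-query amplitude: work on the direct sum of the spaces, with weights $\sqrt{p_i}$ in $C_0$ and $C_n$. Let $\ket\Omega$ be the antisymmetric unit vector in $(\Cb^d)^{\otimes d}$, and write $X_i$ for a matrix $X$ acting on the $i$th factor. Since $W_1\cdots W_d\ket\Omega=z\ket\Omega$, we have
\[
x=\bra\Omega W_1\ket\Omega,\qquad y=\bra\Omega W_2\cdots W_d\ket\Omega\,.
\]
So $x$ and $y$ are amplitudes with $1$ and $d-1$ queries.

The amplitudes we need come from the power series
\begin{equation}\label{eq:G}
G_b(t):=\frac{1-b\,y\,t^{d-1}}{\Delta_b(t)}\,,\qquad
\Delta_b(t):=1-b\,x\,t-b\,y\,t^{d-1}+z\,t^d\,,
\end{equation}
for $b=1$ and $b=a$. When $d=2$ the coefficients are Chebyshev polynomials, and passing from $b=1$ to $b=a$ is the dilation used in Dolph's window \cite{Dolph} and in fixed-point search \cite{YLC}. For general $d$ we realize $G_1$ by a Grover-like walk with a delay line. The antisymmetric state plays a role similar to the one it has in the complex conjugation protocol of \cite{MSM}.

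\begin{lem}\label{lem:walk}
The coefficient of $t^n$ in $G_1$ is an $n$-query amplitude.
\end{lem}
\begin{proof}
Let $\Mc\cong\Cb^d\otimes\Cb^d$ be the space of $d\times d$ matrices with inner product $\frac1d\tr X^\dagger Y$. Left multiplication by $W$ on $\Mc$ is one query. Write $X^\circ$ for the traceless part of $X$. Let $\Pi$ project onto the symmetric subspace of the first two factors of $(\Cb^d)^{\otimes d}$, and define
\[
J:\Mc\to(\Cb^d)^{\otimes d},\qquad JX=\sqrt{2(d-1)/d}\;\Pi X_1\ket\Omega\,.
\]
Antisymmetry gives $J\1=0$ and $\Pi X_2\ket\Omega=-\Pi X_1\ket\Omega$. We also have $\bra\Omega X_1Y_2\ket\Omega=(\tr X\tr Y-\tr XY)/(d(d-1))$. For traceless $X$ it follows that
\[
\|\Pi X_1\ket\Omega\|^2=\frac12\bra\Omega X_1^\dagger X_1-X_1^\dagger X_2\ket\Omega=\frac{d}{2(d-1)}\cdot\frac{\tr X^\dagger X}{d}\,.
\]
Thus $J$ is a partial isometry with $J^\dagger JX=X^\circ$. Moreover $W_1W_3\cdots W_d\ket\Omega=(\adj W)_2\ket\Omega$, and $\Pi$ commutes with $W_3\cdots W_d$. Therefore
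\begin{equation}\label{eq:convert}
J^\dagger W_3\cdots W_d\,J\,W^\circ=-(\adj W)^\circ\,.
\end{equation}
In words, $d-2$ queries turn the traceless part of $W$ into that of its inverse, up to a phase.

For $d\ge3$ the walk acts on the direct sum of $\Mc$ and $d-2$ copies of $(\Cb^d)^{\otimes d}$, starting from $(\1,0,\dots,0)$. It alternates the two maps
\begin{align*}
(X,v_3,\dots,v_d)&\mapsto(WX,W_3v_3,\dots,W_dv_d)\,,\\
(X,v_3,\dots,v_d)&\mapsto\big(X-X^\circ+J^\dagger v_d,\;JX,\;v_3,\dots,v_{d-1}\big)\,.
\end{align*}
The first has the form $W\otimes\1$ after reordering the factors in each summand, so it is one query. The second is a contraction, since $J^\dagger v_d$ is traceless. For $d=2$ the space is $\Mc$ and the second map is the identity.

We claim that there are scalars $h_k,q_k$, with $h_0=1$ and $q_k=0$ for $k<0$, such that the component in $\Mc$ equals
\[
h_k\1-q_{k-d+1}(\adj W)^\circ\ \text{ just before query }k+1,\qquad
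h_{k+1}\1+q_kW^\circ\ \text{ just after it.}
\]
Indeed $W(\adj W)^\circ=z\1-yW$, so the first form leads to the second with
\[
q_k=h_k+y\,q_{k-d+1}\,,\qquad h_{k+1}=x\,q_k-z\,q_{k-d+1}\,.
\]
By \eqref{eq:convert}, the part $q_kW^\circ$ comes back as $-q_k(\adj W)^\circ$ just before query $k+d$. This proves the claim by induction.

For $H=\sum h_kt^k$ and $Q=\sum q_kt^k$, the recurrences read $H=(1-yt^{d-1})Q$ and $H-1=(xt-zt^d)Q$. Hence $H=G_1$. Taking the inner product with $\1\in\Mc$ after query $n$ yields $h_n$. Finally $\Delta_1=(1-t)(1-t^{d-1})$ at $W=\1$, so $h_n(\1)=1$.
\end{proof}

\begin{lem}\label{lem:dilate}
The coefficient $g_n(W)$ of $t^n$ in $G_a$ has the following properties.

(i) $|g_n(W)|\le1$ for every far $W$.

(ii) $g_n(\1)\ge\cosh(\gamma n)$.

(iii) $g_n/g_n(\1)$ is an $n$-query amplitude.
\end{lem}
\begin{proof}
(i) Put $\xi=ax$. Since $ay=z\bar\xi$, we can write
\[
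G_a(t)=\frac1{1-\varphi(t)}\,,\qquad\varphi(t)=t\,\frac{\xi-zt^{d-1}}{1-\bar\xi zt^{d-1}}\,.
\]
If $W$ is far then $|\xi|\le1$, so $|\varphi|<1$ on the open unit disc. Then $2G_a-1=(1+\varphi)/(1-\varphi)$ has positive real part there and equals $1$ at the origin. By Carath\'eodory's lemma, the Taylor coefficients of such a function have modulus at most $2$.

(ii) At $W=\1$ we have $\varphi(t)=t(a-t^{d-1})/(1-at^{d-1})$ with $a>1$. The solutions of $\varphi=1$ are the roots of $\Delta_a=1-at-at^{d-1}+t^d$. By \eqref{eq:gamma}, two of them are $e^{\pm\gamma}$.

On the unit circle $|\varphi|=1$, and $\varphi(1)=-1$. Write $\varphi(e^{i\theta})=e^{if(\theta)}$ with $f$ smooth and $f(0)=\pi$. Inside the circle $\varphi$ has one zero and $d-1$ poles, so $f(2\pi)=\pi-2\pi(d-2)$. The first times at which $f$ reaches $-2\pi m$, for $0\le m<d-2$, give $d-2$ distinct roots on the circle, each with $f'\le0$. We have now found $d$ distinct roots. So all roots are simple, and $f'<0$ at those on the circle.

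The numerator of $G_a$ has degree less than $d$. Partial fractions over the roots $\tau$ therefore give
\[
g_n(\1)=\sum_\tau\rho_\tau\tau^{-n},\qquad\rho_\tau=\frac1{\tau\varphi'(\tau)}\,.
\]
On the circle $\rho_\tau=1/f'<0$. Let $-S\le0$ be the sum of these weights. The identity $\varphi(1/t)=1/\varphi(t)$ shows that $e^\gamma$ and $e^{-\gamma}$ have equal weights. Each is $(1+S)/2$, because $g_0=1$. Consequently
\[
g_n(\1)\ge(1+S)\cosh(\gamma n)-S\ge\cosh(\gamma n)\,.
\]

(iii) Call a formal power series {\em admissible} if, for every $n$, its coefficient of $t^n$ is a nonnegative multiple of an $n$-query amplitude. Admissible series are closed under sums, products and nonnegative multiples. If $B$ is admissible and has no constant term, then $1/(1-B)$ is admissible.

The series $xt$ and $yt^{d-1}$ are admissible, and so are $G_1$ and $G_1-1=(xt-zt^d)/\Delta_1$ by Lemma~\ref{lem:walk}. Hence
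\[
\frac1{\Delta_1}=\frac{G_1}{1-yt^{d-1}}\qquad\text{and}\qquad B:=(a-1)\frac{xt+yt^{d-1}}{\Delta_1}
\]
are admissible. Since $\Delta_a=\Delta_1(1-B)$, the series
\[
G_a=1+\frac{axt-zt^d}{\Delta_a}=1+\Big((G_1-1)+\frac{(a-1)xt}{\Delta_1}\Big)\frac1{1-B}
\]
is admissible too. Evaluating at $W=\1$ shows that the multiple in its $n$th coefficient is $g_n(\1)$.
\end{proof}

\begin{thm}\label{thm:main}
For all $d\ge2$, $0<\eps<1$ and $n\ge1$,
\[
e^{-2\gamma n}\le\delta_n(d,\eps)\le\frac1{\cosh^2(\gamma n)}\,.
\]
In particular, for $0<\delta<1$, the least number $N$ of uses of $U$ that certify it against a known $V$ with perfect completeness and soundness error $\delta$ satisfies
\[
\frac{\ln(1/\delta)}{2\gamma}\le N\le\Big\lceil\frac{\ln(4/\delta)}{2\gamma}\Big\rceil\le\Big\lceil\frac{\sqrt{d-1}}{2\eps}\ln\frac4\delta\Big\rceil\,.
\]
\end{thm}
\begin{proof}
The lower bounds are Theorem~\ref{thm:lower} with $p=1$. For the upper bounds, run the tester with amplitude $g_n/g_n(\1)$. By Lemma~\ref{lem:dilate} it accepts a far $W$ with probability at most $1/\cosh^2(\gamma n)<4e^{-2\gamma n}$. The last inequality follows from \eqref{eq:rate}.
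\end{proof}

Neither bound on $\delta_n$ can be improved by a uniform constant factor. If $d\to\infty$ with $n$ and $\eps$ fixed, then $e^{-2\gamma n}$ tends to $(1-\eps^2)^n$, the error of the Choi state test with amplitude $x^n$. If $d=2$, the upper bound is an equality, by the usual Chebyshev argument \cite{BCWZ}. To see this, take $F$ from the proof of Theorem~\ref{thm:lower} and $W=\diag(e^{i\theta},e^{-i\theta})$. The even part of $\|F(W)\|^2$ in $\theta$ is a polynomial of degree at most $2n$ in $\cos\theta$. It takes values in $[0,\delta]$ on $[-c,c]$ and equals $1$ at $1$. As $a=\cosh\gamma$, this forces $2/\delta-1\le T_{2n}(a)=\cosh(2\gamma n)$.

\section{Testing equality without ancilla}

A tester is {\em parallel} if it applies all its queries at once to one input state and then measures. As in \cite{Xie}, it {\em uses no ancilla} if the input consists only of the queried qudits. Classical randomness is allowed.

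By Schur--Weyl duality, $(\Cb^d)^{\otimes n}$ contains the irrep $\Hc_\ld$ of $\Ux(d)$ for every partition $\ld$ of $n$ with at most $d$ parts. All sums over $\ld$ below run over these partitions. The character $\chi_\ld$ is a Schur polynomial in the eigenvalues. By Weyl's formula, $d_\ld:=\dim\Hc_\ld\le(n+1)^{d^2}$.

Our first tester keeps the swap test \cite{BCWW} used in \cite{Xie}, but replaces the staircase partition of that paper by a single row of random length.

\begin{thm}\label{thm:order}
Let $U,V\in\Ux(d)$ both be unknown and let $\delta\le1/2$. There is a parallel tester with no ancilla, perfect completeness and soundness error $\delta$ that makes
\[
O\big(\min\{\sqrt d/\eps,\;\eps^{-2}\}\log(1/\delta)\big)
\]
queries. For $\eps\le1/2$ this is optimal, up to a constant factor, among all testers.
\end{thm}
\begin{proof}
Optimality follows from Theorem~\ref{thm:lower} and \eqref{eq:rate}.

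A round of size $m$ chooses a Haar random unit vector $v\in\Hc_{(m)}$ and applies $U^{\otimes m}\otimes V^{\otimes m}$ to $v\otimes v$. It then measures the swap of the two blocks and rejects on the outcome $-1$. It never rejects when $\dist(U,V)=0$. Put $D=d_{(m)}\ge2$ and $\mu_m=\chi_{(m)}(W)/D$. Since $\E|\bra vW^{\otimes m}\ket v|^2=(1+D|\mu_m|^2)/(D+1)$, the round rejects with probability
\[
\frac{D}{2(D+1)}(1-|\mu_m|^2)\ge\frac13(1-|\mu_m|^2)\,.
\]
Let $W$ be far. For $m=1$ this probability is at least $\eps^2/3$, so $O(\eps^{-2}\log(1/\delta))$ independent rounds suffice.

For the other bound, choose $m$ uniformly from $\{1,\dots,M\}$, where $M=\lceil4\sqrt{d+1}/\eps\rceil$. Let $A=\bra\psi W\ket\psi$ for Haar random $\psi\in\Cb^d$, and let $B$ be an independent copy of $A$. Then $\mu_m=\E A^m$, so
\[
1-|\mu_m|^2=\E\,\mathrm{Re}\big(1-(A\bar B)^m\big)\,.
\]

Let $\xi_1,\dots,\xi_d$ be the eigenvalues of $W-x\1$, and let $E_1,\dots,E_d$ be independent exponential variables of mean one. Then $A-x$ is distributed as $Z/T$, where $Z=\sum\xi_i(E_i-1)=\sum\xi_iE_i$ and $T=\sum E_i$. The ratio is independent of $T$, and $\E T^2=d(d+1)$. Also
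\[
\E|Z|^2=\sum|\xi_i|^2=d(1-|x|^2),\qquad
\E|Z|^4=2\Big(\sum|\xi_i|^2\Big)^2+\Big|\sum\xi_i^2\Big|^2+6\sum|\xi_i|^4\le9\big(\E|Z|^2\big)^2 .
\]
So $\sigma^2:=\E|A-x|^2\ge\eps^2/(d+1)$ and $\E|A-x|^4\le9\sigma^4$. It follows that $\E|A-B|^2=2\sigma^2$ and $\E|A-B|^4\le24\sigma^4$. By the Paley--Zygmund inequality, $|A-B|\ge\sigma$ with probability at least $1/24$.

On this event $|1-A\bar B|^2=|A-B|^2+(1-|A|^2)(1-|B|^2)\ge\sigma^2$, and hence
\[
\Big|\frac1M\sum_{m=1}^M(A\bar B)^m\Big|\le\frac2{M\sigma}\le\frac12\,.
\]
Off the event we still have $\mathrm{Re}(1-(A\bar B)^m)\ge0$. A round therefore rejects with probability at least $1/144$, and $O(\log(1/\delta))$ independent rounds suffice. All rounds can be run in parallel.
\end{proof}

To reach the rate $2\gamma$ in parallel, we need an amplitude that is a convex combination of normalized characters. We obtain one by dilating a disc polynomial. Put $\alpha=d^2-2$ and
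\[
R_{j,k}(\xi)=\sum_{l=0}^{\min(j,k)}w_l\,\xi^{j-l}\bar\xi^{k-l}(|\xi|^2-1)^l,\qquad
w_l=\binom jl\binom kl\Big/\binom{l+\alpha}l\,.
\]
These are the zonal spherical functions of the unit sphere in $\Cb^{d^2}$, and we use two standard facts about them \cite{Koornwinder,Folland}. First, $R_{j,k}(\langle u,v\rangle)$ is a positive definite kernel on that sphere, so $|R_{j,k}|\le1$ on the closed unit disc. Second, for $\beta=j-k\ge0$,
\[
R_{j,k}(\xi)=\overline{R_{k,j}(\xi)}=\xi^\beta p_k(|\xi|^2)\,,
\]
where $p_0,p_1,\dots$ are the orthogonal polynomials for the weight $s^\beta(1-s)^\alpha$ on $[0,1]$, normalized by $p_k(1)=1$.

\begin{lem}\label{lem:disc}
Let $n\ge1$ and $\eta=(n+1)^{d^2}e^{-\gamma n}$. There are $j,k\ge0$ with $j+(d-1)k=n$ such that
\begin{equation}\label{eq:P}
P(W):=\frac{\sum_lw_l\,x^{j-l}y^{k-l}(xy-c^2z)^l}{\sum_lw_l\,\eps^{2l}}=\sum_\ld\pi_\ld\frac{\chi_\ld(W)}{d_\ld}
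\end{equation}
for a probability distribution $\pi$, and $|P(W)|\le\eta$ for every far $W$.
\end{lem}
\begin{proof}
On unitaries $P(W)=z^kR_{j,k}(ax)/R_{j,k}(a)$. We first show that this function is positive definite on $\Ux(d)$. By conjugating $R_{j,k}$ if necessary, we may assume $j\ge k$ in this step. For $m<k$, integration by parts and orthogonality give
\[
\int_0^1s\,p_k'\,p_m\,s^\beta(1-s)^\alpha ds
=\alpha\int_0^1p_k\,(s\,p_m)\,s^\beta(1-s)^{\alpha-1}ds
=\alpha\int_0^1p_k^2\,s^\beta(1-s)^{\alpha-1}ds>0\,.
\]
The second equality holds because $sp_m-p_k$ is $1-s$ times a polynomial of degree less than $k$. So the matrix of $s\frac{d}{ds}$ in the basis $p_0,\dots,p_k$, which is triangular with diagonal $0,\dots,k$, has nonnegative entries. The same is true of $\exp(2\ln a\cdot s\frac d{ds})$, which maps $p_k(s)$ to $p_k(a^2s)$. Hence $R_{j,k}(a\xi)$ is a nonnegative combination of disc polynomials. Now $\frac1d\tr V^\dagger U$ is an inner product of unit vectors in $\Cb^{d^2}$, and $z^k$ is a character. Thus $P$ is positive definite.

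The polynomial $P$ is homogeneous of degree $n$ and invariant under conjugation, so it is a linear combination of the $\chi_\ld$. Positive definiteness gives $\pi_\ld\ge0$, and $P(\1)=1$ gives $\sum\pi_\ld=1$.

It remains to choose $j$ and $k$. We have
\[
\sum_{j,k,l}\binom jl\binom kl\eps^{2l}X^jY^k=\frac1{(1-X)(1-Y)-\eps^2XY}\,.
\]
For $X=at$ and $Y=at^{d-1}$, the right side is $1/\Delta_a=G_a/(1-at^{d-1})$ at $W=\1$. Its coefficient of $t^n$ is at least $\cosh(\gamma n)$ by Lemma~\ref{lem:dilate}(ii). At most $n+1$ pairs $(j,k)$ contribute to this coefficient, and $\binom{l+\alpha}l\le(n+1)^\alpha$. For one of these pairs, therefore,
\[
R_{j,k}(a)=a^{j+k}\sum_lw_l\,\eps^{2l}\ge\frac{\cosh(\gamma n)}{(n+1)^{d^2-1}}\ge\frac1\eta\,.
\]
For far $W$ we have $|R_{j,k}(ax)|\le1$, which completes the proof.
\end{proof}

In the next theorem, the use of a multiplicity space as a reference system follows \cite{CDS,Xie}. The ratio $d-1$ in part (ii) is the one at which the comparison task of \cite{HSM} saturates.

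\begin{thm}\label{thm:parallel}
For every $n\ge1$, a parallel tester with no ancilla and perfect completeness achieves soundness error $16(n+1)^{2d^2}e^{-2\gamma n}$ in each of the following cases.

(i) $V$ is known, and $U$ is used $n+2d\lceil d^2\log_2(n+1)\rceil$ times.

(ii) $V$ is unknown, $U$ is used $n$ times, and $V$ is used $(d-1)n$ times.

(iii) $V$ is unknown, $d\gamma\le1$, $U$ is used $n$ times, and $V$ is used at most $(1+4\sqrt{d\gamma})n+d$ times.
\end{thm}
\begin{proof}
Take $P$, $\pi$ and $\eta$ from Lemma~\ref{lem:disc}. The claimed error is $16\eta^2$, so we may assume $\eta<1/4$. Fix one copy of each $\Hc_\ld$ in $(\Cb^d)^{\otimes n}$.

(i) Let $m=\lceil d^2\log_2(n+1)\rceil$, and let $\mathcal K$ be the space of $\mathrm{SU}(d)$-invariant vectors of $2dm$ further qudits. Every block of $2d$ qudits has at least two independent invariant vectors, so $\dim\mathcal K\ge2^m\ge d_\ld$. The queries act on $\mathcal K$ as a scalar. Let $\ket{\phi_\ld}\in\Hc_\ld\otimes\mathcal K$ be maximally entangled of rank $d_\ld$. Use the input $\sum\sqrt{\pi_\ld}\ket{\phi_\ld}$, and project onto the output that $V$ would produce. The acceptance probability is $|P(W)|^2$.

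(ii) Suppose $\ld_1\le L$ on the support of $\pi$. The partition $\ld^*=(L-\ld_d,\dots,L-\ld_1)$ has size $dL-n$, and $\Hc_{\ld^*}$ is the complex conjugate of $\Hc_\ld$ twisted by $\det^L$. The $\mathrm{SU}(d)$-invariant unit vector $\ket{\phi_\ld}\in\Hc_\ld\otimes\Hc_{\ld^*}$ thus satisfies
\[
\bra{\phi_\ld}U^{\otimes n}\otimes V^{\otimes(dL-n)}\ket{\phi_\ld}=(\det V)^L\chi_\ld(W)/d_\ld\,.
\]
Use the input $\sum\sqrt{\pi_\ld}\ket{\phi_\ld}$ and project back onto it. The acceptance probability is again $|P(W)|^2$. The choice $L=n$ proves (ii).

(iii) Let $s=\sqrt{d\gamma}\le1$ and $L=\lceil(2+4s)n/d\rceil$. We bound the mass $\tau=\sum_{\ld_1>L}\pi_\ld$ by evaluating the polynomial identity \eqref{eq:P} at $\Lambda=\diag(e^s,1,\dots,1)$. There
\[
\ln x\le\frac{s+s^2}d\,,\qquad\ln y\le\frac{(d-1)(s+s^2)}d\,,\qquad\frac{xy}z=1+\frac{4(d-1)}{d^2}\sinh^2\frac s2\,.
\]
Put $u=\sqrt{1-c^2z/(xy)}$. Then $u^2\le(xy/z-1)+\eps^2$, so \eqref{eq:rate} gives $u/\sqrt{d-1}\le(s+s^2)/d+\gamma$. Since $w_l\le(jk)^l/(l!)^2$ and $2\sqrt{jk}\le n/\sqrt{d-1}$, we get
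\[
P(\Lambda)\le x^jy^k\sum_lw_lu^{2l}\le x^jy^ke^{2u\sqrt{jk}}\le\exp\Big(\frac{(2s+3s^2)n}d\Big)\,.
\]
On the other hand $\chi_\ld(\Lambda)\ge e^{s\ld_1}$ for all $\ld$. Hence $\tau\le(n+1)^{d^2}e^{-sL}P(\Lambda)\le\eta$.

Now condition $\pi$ on $\ld_1\le L$ and run the tester of (ii). For far $W$ its amplitude has modulus at most $(\eta+\tau)/(1-\tau)\le4\eta$. It makes $dL-n\le(1+4s)n+d$ queries to $V$.
\end{proof}

For fixed $d$ and $\eps$, these testers use $U$ only $(1+o(1))\ln(1/\delta)/(2\gamma)$ times as $\delta\to0$, which matches Theorem~\ref{thm:lower}. The situation changes when $\delta$ is fixed and the dimension grows.

\begin{thm}\label{thm:gap}
Fix $\kappa\in(0,1]$ and $\delta\in(0,1)$, let $\eps=\kappa/\sqrt d$, and let $d\to\infty$. Every parallel tester with perfect completeness and soundness error $\delta$, even with ancillas and known $V$, makes at least
\[
(1-o(1))\,\frac{\sqrt d}{(1.15+\kappa)\,\eps}\ln\frac1\delta
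\]
queries.
\end{thm}
\begin{proof}
We use the following theorem of Vershik and Kerov \cite{VK}, proved in full in \cite{OO}. Let $\ld=\ld(d)$ be partitions with at most $d$ parts and conjugates $\ld'$. Suppose that $|\ld|/d\to\nu<\infty$, and that $\ld_i/d\to\alpha_i$ and $\ld_i'/d\to\beta_i$ for each $i$. Then $\nu_0:=\nu-\sum(\alpha_i+\beta_i)\ge0$, and uniformly for $|\zeta_1|=|\zeta_2|=1$,
\[
\frac{\chi_\ld(\diag(\zeta_1,\zeta_2,1,\dots,1))}{d_\ld}\to\Phi(\zeta_1)\Phi(\zeta_2),\qquad
\Phi(\zeta)=e^{\nu_0(\zeta-1)}\prod_i\frac{1+\beta_i(\zeta-1)}{1-\alpha_i(\zeta-1)}\,.
\]

Take $V=\1$, and let $\ket\psi$ be the purified input of a tester with $n$ queries. Perfect completeness forces the accepting effect to dominate $\ket\psi\!\bra\psi$. So $|\bra\psi W^{\otimes n}\otimes\1\ket\psi|\le\sqrt\delta$ for every far $W$.

Choose $W=\diag(e^{i\theta},e^{-i\theta},1,\dots,1)$ with $\theta\in[0,\pi]$ and $x=c$. Then $e^{i\theta}$ converges to a point $\zeta$ with $s:=|\zeta-1|=\kappa/\sqrt2$. Each $\chi_\ld(W)$ is real, because $W$ is conjugate to its inverse. By Schur's lemma, averaging the overlap over all conjugates of $W$ gives a convex combination of normalized characters. Thus
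\[
\sqrt\delta\ge\min_\ld\chi_\ld(W)/d_\ld\,.
\]

Consider any subsequence on which $n/d\to\nu<\infty$. Along a further subsequence, the minimizing partitions satisfy the hypotheses above. Therefore
\[
\sqrt\delta\ge|\Phi(\zeta)|^2=e^{-\nu_0s^2}\prod_i\frac{1-\beta_i(1-\beta_i)s^2}{1+\alpha_i(1+\alpha_i)s^2}\,.
\]
As $s\le1$ and $0\le\beta_i\le1$, each numerator is at least $e^{-\beta_is^2}$. The elementary bound $\ln(1+u^2)\le0.81u$ for $u\ge0$ shows that each denominator is at most $e^{\alpha_i(s^2+0.81s)}$. Hence
\[
\ln(1/\delta)\le2\nu(s^2+0.81s)\le\nu\kappa(\kappa+1.15)\,.
\]
Since $d/\kappa=\sqrt d/\eps$, the claim follows.
\end{proof}

By Theorems~\ref{thm:main} and~\ref{thm:gap}, when $\kappa$ and $\delta$ are small and $d$ is large, every parallel tester needs more than $1.7$ times as many queries as the best sequential one. Yet the two classes have the same error exponent in each fixed dimension. The uniformity in Theorem~\ref{thm:main} thus carries information that the exponent does not.

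Several questions are left open. For $d\ge3$ we do not know where $\delta_n(d,\eps)$ lies between the two bounds of Theorem~\ref{thm:main}. At fixed $\delta$, we have determined the complexity of parallel testing, and of testing with unknown $V$ and equally many uses of both boxes, only up to a constant factor. We have also counted queries alone, and it would be useful to know how few gates and ancillas suffice for the optimal constant.

\appendix
\section{Bounds on the rate}

Taking logarithms turns \eqref{eq:gamma} into
\[
\frac\ell2=\int_{(d-2)\gamma/2}^{d\gamma/2}\tanh u\,du\,.
\]
As a function of $\gamma>0$, the right side has derivative $\frac d2\tanh\frac{d\gamma}2-\frac{d-2}2\tanh\frac{(d-2)\gamma}2>0$ and runs from $0$ to $\infty$. So the solution exists and is unique.

The interval of integration has length $\gamma$, and the integral of $u$ over it is $(d-1)\gamma^2/2$. From $\tanh u\le\min\{1,u\}$ we get $\ell\le2\gamma$ and $\ell\le(d-1)\gamma^2$, which is the lower bound in \eqref{eq:rate}. On the same interval $\tanh u\ge u/(1+u)\ge u/(1+d\gamma/2)$, so
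\[
\gamma^2\le\frac{d\ell}{2(d-1)}\,\gamma+\frac\ell{d-1}\,.
\]
For $A,B\ge0$, the inequality $\gamma^2\le A\gamma+B$ implies $\gamma\le A+\sqrt B$. This gives the upper bound in \eqref{eq:rate}.

\end{document}
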